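# A Short Proof and the Exact Scope of the MANA Identity for Markov Network Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov network classifiers can be trained with the tractable MANA loss of Franc, Prusa and Yermakov. Their main theorem asserts that this loss equals the adversarial loss on every graph. We show that the assertion is false already on a triangle, so it cannot be proved at its stated strength. The identity holds for all scores exactly when the graph is acyclic, and there we prove it in two elementary steps. We also prove directly that, on every graph, the two losses agree at the population minimizers and the MANA loss is consistent under a tractable decoding, even with missing labels. For the original decoding, we give a necessary and sufficient condition for consistency.

## 1 Introduction

A Markov network (MN) classifier labels several interacting objects at once. Let $(\mathcal V,\mathcal E)$ be a finite simple graph. Each object $v\in\mathcal V$ has a finite label set $\mathcal Y_v$, and $\mathcal Y=\times_{v\in\mathcal V}\mathcal Y_v$ is the set of labelings. We assume $|\mathcal Y_v|\ge2$, since an object with one label can be eliminated. Put $\mathcal C=\mathcal V\cup\mathcal E$, and let $y_c$ be the restriction of $\boldsymbol y\in\mathcal Y$ to $c\in\mathcal C$. An *MN function* has the form

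$$f(\boldsymbol y)=\sum_{v\in\mathcal V}f_v(y_v)+\sum_{\{v,v'\}\in\mathcal E}f_{vv'}(y_v,y_{v'})=\sum_{c\in\mathcal C}f_c(y_c).\tag{1}$$

An *MN score map* $\boldsymbol f$ assigns an MN function $f(x,\cdot)$ to every observation $x\in\mathcal X$. The MN classifier predicts

$$\boldsymbol h(x)\in\operatorname*{Argmax}_{\boldsymbol y\in\mathcal Y}f(x,\boldsymbol y).\tag{2}$$

The scores can be learned with the adversarial loss [3, 9], which is the value of a game of exponential size. Franc, Prusa and Yermakov [6] introduced the MANA loss, which is given by a convex program of polynomial size. Their Theorem 3 states that the two losses coincide on an arbitrary graph. Their Theorem 5 states that MANA is Fisher consistent when labels are missing at random.

Neither statement is true in that generality. Our contributions are the following.

1. We determine the graphs on which the identity holds: exactly the acyclic ones, for every additive loss (Theorem 1). The proof of the identity consists of one exchange of min and max and an induction on leaves.
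2. We recover the statistical purpose of the identity on all graphs. The losses agree at the population minimizers, and a decoding based on the auxiliary variables of MANA is consistent (Theorem 2).
3. We find the exact condition under which the decoding (2) is consistent (Theorem 3).

Section 2 recalls the losses and earlier work. Section 3 states the results, Section 4 gives two small counterexamples, and Section 5 concludes. Complete proofs are in the supplementary material after the references. They use no result of [6].

## 2 State-of-the-art

Section 2.1 covers complete annotations and Section 2.2 covers missing labels.

### 2.1 Supervised learning

The target loss is additive, $\ell(\boldsymbol y,\boldsymbol z)=\sum_v\ell_v(y_v,z_v)$, where $\boldsymbol y$ is the true labeling and $\boldsymbol z$ the prediction. Let $\Delta$ be the set of distributions on $\mathcal Y$. Let $\mathcal M$ be the set of tuples $\boldsymbol\mu=(\mu_v\mid v\in\mathcal V)$ in which $\mu_v$ is a distribution on $\mathcal Y_v$. We write

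$$\ell_v(y,\mu_v)=\sum_{z\in\mathcal Y_v}\mu_v(z)\,\ell_v(y,z),\qquad \ell(\boldsymbol y,\boldsymbol\mu)=\sum_{v\in\mathcal V}\ell_v(y_v,\mu_v).$$

For a fixed distribution of $(x,\boldsymbol y)$, let $R_\ell(\boldsymbol h)=\mathbb E\,\ell(\boldsymbol y,\boldsymbol h(x))$. Let $\boldsymbol h^*(x)$ minimize the conditional expected loss given $x$, so that $R^*_\ell=R_\ell(\boldsymbol h^*)$ is the Bayes risk. The expectations of the surrogates below are denoted by $R_{\rm adv}$ and $R_{\rm mana}$. All maps and tie-breaking rules are measurable, and we omit $x$ when it is fixed.

**Adversarial loss** The loss of [3] is $\psi_{\rm adv}(f,\hat{\boldsymbol y})=A(f)-f(\hat{\boldsymbol y})$, where

$$A(f)=\max_{\boldsymbol q\in\Delta}\min_{\boldsymbol p\in\Delta}\ \mathbb E_{\boldsymbol y\sim\boldsymbol q,\,\boldsymbol z\sim\boldsymbol p}\big[f(\boldsymbol y)+\ell(\boldsymbol y,\boldsymbol z)\big].\tag{3}$$

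Equation (12) of [6] prints the score at the labeling of the minimizing player. We treat this as a misprint and follow [3]. Our counterexamples to the identity apply to the printed version as well.

**MANA loss** Take $\boldsymbol\mu\in\mathcal M$ and, for every edge, two functions $\alpha_{vv'}\colon\mathcal Y_v\to\mathbb R$ and $\alpha_{v'v}\colon\mathcal Y_{v'}\to\mathbb R$. With $\mathcal N(v)$ the set of neighbors of $v$, define

$$\begin{aligned}g_v(y)&=f_v(y)+\ell_v(y,\mu_v)-\sum_{v'\in\mathcal N(v)}\alpha_{vv'}(y),\\ g_{vv'}(y,y')&=f_{vv'}(y,y')+\alpha_{vv'}(y)+\alpha_{v'v}(y').\end{aligned}$$

The MANA loss [6, Eq. (17)] is $\psi_{\rm mana}(f,\hat{\boldsymbol y})=B(f)-f(\hat{\boldsymbol y})$, where

$$B(f)=\min_{\boldsymbol\alpha,\ \boldsymbol\mu\in\mathcal M}\ \sum_{c\in\mathcal C}\max g_c.\tag{4}$$

The variables $\boldsymbol\alpha$ are Schlesinger's equivalent transformations [10, 12]. They cancel on every labeling:

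$$\sum_{c\in\mathcal C}g_c(y_c)=f(\boldsymbol y)+\ell(\boldsymbol y,\boldsymbol\mu).\tag{5}$$

In particular, (4) is a linear program that is bounded below, so its minimum is attained.

**Claim A** ([6, Theorem 3]). *For every graph, additive loss and MN function, $\psi_{\rm adv}=\psi_{\rm mana}$.*

The closest earlier result is due to Fathony et al. [4], who treat trees and graphs of low treewidth. They rewrite the game in node and edge marginals, describe the feasible marginals by local constraints, and apply Lagrangian duality. The derivation outlined in [6] likewise converts the game to a linear program and dualizes it. We have not seen the supplement of [6], and our refutation concerns the statement alone.

### 2.2 Learning from partially annotated examples

**Labels missing at random** An annotation $\boldsymbol a$ shows the true labels of a random subset of objects, chosen independently of $\boldsymbol y$ given $x$. Let $\pi_c(x)$ be the conditional probability that all labels of $c\in\mathcal C$ are shown.

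**Partial MANA loss** With the weighting of [7], which requires $\pi_c(x)>0$, the loss of [6, Eq. (19)] reads

$$\psi^p_{\rm mana}(f,\boldsymbol a)=B(f)-\sum_{c\text{ shown in }\boldsymbol a}\frac{f_c(a_c)}{\pi_c(x)}.\tag{6}$$

Its risk $R^p_{\rm mana}$ is the expectation over $\boldsymbol a$ given $x$, and then over $x$. Consider the following assumptions.

- **(A1)** Labels are missing at random, with all $\pi_c(x)>0$.
- **(A2)** The class $\mathcal F$ consists of MN score maps and contains every minimizer of $R_{\rm adv}$ over all score maps $\mathcal X\to\mathbb R^{\mathcal Y}$.
- **(A3)** The Bayes prediction $\boldsymbol h^*(x)$ is unique for every $x$, and $\ell(\boldsymbol z,\boldsymbol z)<\ell(\boldsymbol y,\boldsymbol z)$ whenever $\boldsymbol y\ne\boldsymbol z$.

The last inequality is the condition of [3], translated from the convention in which the prediction is the first argument.

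**Claim B** ([6, Theorem 5], stated there for linear classes). *Under (A1)–(A3), the classifier (2) of any minimizer of $R^p_{\rm mana}$ over $\mathcal F$ attains the Bayes risk.*

## 3 Contributions

### 3.1 When the MANA loss equals the adversarial loss

The following theorem replaces Claim A.

**Theorem 1.** *Let $\ell$ be any additive loss.*

1. *On every graph, $\psi_{\rm adv}(f,\hat{\boldsymbol y})\le\psi_{\rm mana}(f,\hat{\boldsymbol y})$ for all MN functions $f$ and all $\hat{\boldsymbol y}\in\mathcal Y$.*
2. *If the graph is acyclic, equality always holds.*
3. *If the graph has a cycle, the difference $\psi_{\rm mana}-\psi_{\rm adv}=B(f)-A(f)$ is unbounded as $f$ ranges over MN functions.*

**Comparison with earlier derivations** We exchange min and max in (3) before using the graph. The adversary then chooses a single labeling, and the optimal $\boldsymbol\alpha$ can be written down leaf by leaf. This removes the edge marginals, the theorem that locally consistent marginals on a tree extend to a joint distribution, and the computation of a dual program.

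The ingredients are classical. The exchange is the minimax theorem, which we prove in a few lines by the nearest-point argument (cf. [8]). The induction is max-sum dynamic programming [12]. Part 3 uses a frustrated cycle, the standard obstruction to tightness of the linear programming relaxation [11].

### 3.2 Consistency on an arbitrary graph

Consistency does not need the identity. For an MN score map $\boldsymbol f$, let $\boldsymbol\mu(x)$ be optimal in (4) for $f(x,\cdot)$. Define a classifier $\boldsymbol h^\mu$ object by object:

$$h^\mu_v(x)\in\operatorname*{Argmax}_{z\in\mathcal Y_v}\ \mu_v(x)(z).\tag{7}$$

It can be evaluated by linear programming on any graph.

**Theorem 2.** *Let the graph and the additive loss be arbitrary, let $k=\max_v|\mathcal Y_v|$, and assume (A1). Every MN score map $\boldsymbol f$ satisfies*

$$R^*_\ell\le R_{\rm adv}(\boldsymbol f)\le R_{\rm mana}(\boldsymbol f)=R^p_{\rm mana}(\boldsymbol f),\tag{8}$$

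$$R_\ell(\boldsymbol h^\mu)-R^*_\ell\le k\,\big(R^p_{\rm mana}(\boldsymbol f)-R^*_\ell\big).\tag{9}$$

*Equality holds throughout (8) for $f^*(x,\boldsymbol y)=-\ell(\boldsymbol y,\boldsymbol h^*(x))$.*

*Suppose that a class $\mathcal F$ of MN score maps contains $\boldsymbol f^*$, as it does under (A2). Then every minimizer $\boldsymbol f$ of $R^p_{\rm mana}$ over $\mathcal F$ satisfies $R_\ell(\boldsymbol h^\mu)=R^*_\ell$, and*

$$\psi_{\rm mana}(f(x,\cdot),\boldsymbol y)=\psi_{\rm adv}(f(x,\cdot),\boldsymbol y)\quad\text{for almost all }x\text{ and all }\boldsymbol y.$$

Supervised learning is the case $\pi_c\equiv1$. For the original decoding, the next theorem supplies the hypothesis missing from Claim B.

**Theorem 3.** *Assume (A1)–(A3) on an arbitrary graph. The conclusion of Claim B holds if and only if*

$$\Pr\big(y_c=h^*_c(x)\mid x\big)>0\quad\text{for all }c\in\mathcal C\text{ and almost all }x.\tag{10}$$

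**Relation to earlier consistency results** The optimal score $\boldsymbol f^*$ is known for the adversarial loss [3, 9], and predicting from the minimizing player's strategy appears in [3, 4]. Rule (7) and bound (9) are an object-wise version of the $\pi$-argmax link and its regret bound, due to Cao et al. [2]. That consistency can survive an enlargement of the marginal polytope is also known [1, 2]. Positivity assumptions related to (10) occur in [9]. Our contribution in this section is the direct argument for MANA and the exactness of (10).

## 4 Examples

Both examples use the normalized Hamming loss $\ell(\boldsymbol y,\boldsymbol z)=\frac1{|\mathcal V|}\sum_v[\![y_v\ne z_v]\!]$, as do the experiments of [6].

### 4.1 A triangle refutes Claim A

Take a triangle with labels $\{0,1\}$, and put $f_v=0$ and $f_{vv'}(y,y')=[\![y\ne y']\!]$.

At most two edges can have differently labeled ends, so $f\le2$. A uniformly random prediction has expected loss $1/2$, whence $A(f)\le5/2$. The adversary attains this value by mixing $(0,0,1)$ and $(1,1,0)$ equally.

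In (4), bound $\max g_v$ from below by the mean over the labels $0,1$, and $\max g_{vv'}$ by the mean over $(0,1),(1,0)$. The variables $\boldsymbol\alpha$ cancel, leaving $B(f)\ge1/2+3$. This is attained by $\boldsymbol\alpha=0$ and uniform $\boldsymbol\mu$. Hence, for $\hat{\boldsymbol y}=(0,0,0)$,

$$\psi_{\rm adv}(f,\hat{\boldsymbol y})=\tfrac52,\qquad\psi_{\rm mana}(f,\hat{\boldsymbol y})=\tfrac72.$$

With the printed version of (3), the first value would still be at most $\max f+\max\ell=3$.

### 4.2 A single edge refutes Claim B

Take one observation and two adjacent objects with labels $\{0,1,2\}$. With one-hot features, the linear class $\mathcal F$ contains every function on $\mathcal Y$. Show each label independently with probability $1/2$. Let $\boldsymbol y$ be uniform on

$$(0,1),\ (0,2),\ (1,0),\ (2,0).$$

The unique Bayes prediction is $\boldsymbol z=(0,0)$, with risk $1/2$, and (A1)–(A3) hold.

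Put $f_v=-\ell_v(\cdot,0)$ and $f_{vv'}(y,y')=-[\![y=y'=0]\!]$. Choosing $\boldsymbol\alpha=0$ and $\boldsymbol\mu$ concentrated on $\boldsymbol z$ gives $B(f)\le0$. Thus $R_{\rm mana}(f)\le1/2$, and $f$ minimizes all three surrogate risks by (8).

However, $f$ equals $-1/2$ on the four listed labelings and $-1$ elsewhere. Every maximizer of $f$ therefore has risk $5/8>1/2$.

The example also contradicts the consistency of the adversarial loss in the form quoted as Theorem 1 of [6]. Fei and Luo [5] use the same mechanism, a Bayes prediction of probability zero, against argmax decoding of the structured SVM.

## 5 Conclusions

The MANA loss is an upper bound on the adversarial loss, and the bound is exact for all scores precisely on acyclic graphs. The main theorem of [6] is therefore false as stated, while its valid part has a two-step proof. The aim of [6] is nevertheless met: MANA is a convex, tractable and consistent surrogate on every graph, provided that one decodes by (7), or by (2) under (A3) and (10).

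## References

1. Blondel, M.: Structured prediction with projection oracles. In: NeurIPS (2019), arXiv:1910.11369
2. Cao, Y., Bao, H., Feng, L., An, B.: Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In: NeurIPS (2025), arXiv:2505.09432
3. Fathony, R., Asif, K., Liu, A., Bashiri, M.A., Xing, W., Behpour, S., Zhang, X., Ziebart, B.D.: Consistent robust adversarial prediction for general multiclass classification (2018), arXiv:1812.07526
4. Fathony, R., Rezaei, A., Bashiri, M.A., Zhang, X., Ziebart, B.D.: Distributionally robust graphical models. In: NeurIPS (2018), arXiv:1811.02728
5. Fei, J., Luo, J.: Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification (2026), arXiv:2608.27203
6. Franc, V., Prusa, D., Yermakov, A.: Consistent and tractable algorithm for Markov network learning. In: ECML PKDD (2022), doi:10.1007/978-3-031-26412-2_27
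7. Franc, V., Yermakov, A.: Learning maximum margin Markov networks from examples with missing labels. In: ACML (2021)
8. von Neumann, J., Morgenstern, O.: Theory of Games and Economic Behavior. Princeton University Press (1944)
9. Nowak-Vila, A., Bach, F., Rudi, A.: Consistent structured prediction with max-min margin Markov networks. In: ICML (2020), arXiv:2007.01012
10. Schlesinger, M.: Syntactic analysis of two-dimensional visual signals in noisy conditions. Kibernetika (4), 113–130 (1976), in Russian
11. Sontag, D., Choe, D.K., Li, Y.: Efficiently searching for frustrated cycles in MAP inference. In: UAI (2012), arXiv:1210.4902
12. Werner, T.: A linear programming approach to max-sum problem: A review. IEEE Trans. on Pattern Analysis and Machine Intelligence **29**(7), 1165–1179 (2007)

## Supplementary material

### A Proof of Theorem 1

**Step 1: exchange of min and max.** Put $F_{\boldsymbol\mu}(\boldsymbol y)=f(\boldsymbol y)+\ell(\boldsymbol y,\boldsymbol\mu)$, which is affine in $\boldsymbol\mu$. We show that

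$$A(f)=\min_{\boldsymbol\mu\in\mathcal M}\ \max F_{\boldsymbol\mu}.\tag{11}$$

By additivity, $\boldsymbol p$ enters (3) only through its marginals, and these range over all of $\mathcal M$. Hence $A(f)=\max_{\boldsymbol q}\min_{\boldsymbol\mu}\mathbb E_{\boldsymbol q}F_{\boldsymbol\mu}$, which gives "$\le$" in (11).

For the converse, put $w_{\boldsymbol\mu}=\max\{F_{\boldsymbol\mu}-A(f),0\}$, and let $\boldsymbol\mu$ minimize $\sum_{\boldsymbol y}w_{\boldsymbol\mu}(\boldsymbol y)^2$ on the compact convex set $\mathcal M$. The derivative towards any $\boldsymbol\nu\in\mathcal M$ is non-negative, so

$$\sum_{\boldsymbol y}w_{\boldsymbol\mu}(\boldsymbol y)\big(F_{\boldsymbol\nu}(\boldsymbol y)-F_{\boldsymbol\mu}(\boldsymbol y)\big)\ge0.$$

If $w_{\boldsymbol\mu}\ne0$, normalize it to a distribution $\boldsymbol q$. Then $\min_{\boldsymbol\nu}\mathbb E_{\boldsymbol q}F_{\boldsymbol\nu}\ge\mathbb E_{\boldsymbol q}F_{\boldsymbol\mu}>A(f)$, a contradiction. Thus $w_{\boldsymbol\mu}=0$, which proves (11).

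By (5), $\sum_c\max g_c\ge\max F_{\boldsymbol\mu}$ for all $\boldsymbol\alpha,\boldsymbol\mu$. Part 1 follows.

**Step 2: removal of leaves.** Let the graph be acyclic. Fix $\boldsymbol\mu$ optimal in (11), and absorb $\ell_v(\cdot,\mu_v)$ into $f_v$. It remains to find $\boldsymbol\alpha$ with $\sum_c\max g_c=\max f$.

We use induction on $|\mathcal E|$. Without edges the equality is immediate. Otherwise, take a leaf $v$ with neighbor $u$, and set

$$m(y_u)=\max_{y_v}\big[f_v(y_v)+f_{uv}(y_u,y_v)\big],\qquad\alpha_{vu}=f_v,\qquad\alpha_{uv}=-m.$$

Then $g_v=0$ and $\max g_{uv}=0$. The remaining $g_c$ are those of the MN function obtained by deleting $v$ and replacing $f_u$ with $f_u+m$. That function is $\max_{y_v}f$, so it has the same maximum as $f$. The induction hypothesis supplies the rest of $\boldsymbol\alpha$. This proves part 2.

**Graphs with a cycle.** Identify $\mathcal Y_v$ with $\{0,\dots,|\mathcal Y_v|-1\}$. Pick an edge $e_0$ on a cycle and a number $\lambda>0$. Set

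$$f_v=0,\qquad f_{e_0}(y,y')=-\lambda[\![y=y']\!],\qquad f_e(y,y')=-\lambda[\![y\ne y']\!]\quad(e\ne e_0).$$

Every labeling is penalized on some edge of the cycle, so $A(f)\le\max f+\max\ell\le-\lambda+\max\ell$.

For any $\boldsymbol\alpha,\boldsymbol\mu$, bound each $\max g_c$ from below by the mean of two values of $g_c$. Use the labels $0,1$ for an object, the pairs $(0,1),(1,0)$ for $e_0$, and the pairs $(0,0),(1,1)$ for every other edge.

All the selected values of $f_c$ vanish. Each of $\alpha_{vv'}(0)$ and $\alpha_{vv'}(1)$ occurs once with weight $\frac12$ and once with weight $-\frac12$. Therefore

$$\sum_c\max g_c\ge\tfrac12\big(\ell(\boldsymbol 0,\boldsymbol\mu)+\ell(\boldsymbol 1,\boldsymbol\mu)\big)\ge\min\ell,$$

where $\boldsymbol 0,\boldsymbol 1$ are the constant labelings. So $B(f)-A(f)\ge\lambda-(\max\ell-\min\ell)$, which proves part 3. ∎

### B Proof of Theorem 2

The class $\mathcal F$ may represent a given function by any decomposition (1). The following lemma handles this. It is a form of the standard fact that equivalent decompositions differ by equivalent transformations and constants [12].

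**Lemma 1.** *Let $\boldsymbol z\in\mathcal Y$ and $s_c\ge0$, and suppose that $f(\boldsymbol y)=-\ell(\boldsymbol y,\boldsymbol z)-\sum_cs_c(y_c)$ for all $\boldsymbol y$. Then $B(f)\le0$ for every decomposition (1) of $f$.*

*Proof.* Let $\boldsymbol\mu$ be concentrated on $\boldsymbol z$. In the identity

$$\sum_c(f_c+s_c)(y_c)+\sum_v\ell_v(y_v,z_v)=0,$$

freeze all labels outside an edge $\{v,v'\}$. Only $f_{vv'}+s_{vv'}$ involves both free labels. It therefore equals $-\alpha_{vv'}(y_v)-\alpha_{v'v}(y_{v'})$ for suitable functions $\alpha_{vv'},\alpha_{v'v}$.

With this choice on every edge, $g_{vv'}=-s_{vv'}\le0$. Now (5) gives $\sum_v(g_v+s_v)(y_v)=0$ for all $\boldsymbol y$. Hence each $g_v+s_v$ is a constant $t_v$, and $\sum_c\max g_c\le\sum_vt_v=0$. ∎

Fix $x$. Let $\mathbb E$ denote expectation given $x$, and put $r^*=\min_{\boldsymbol z}\mathbb E\,\ell(\boldsymbol y,\boldsymbol z)$.

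**The chain (8).** Take the conditional distribution of $\boldsymbol y$ as $\boldsymbol q$ in (3). This gives $\mathbb E\,\psi_{\rm adv}(f,\boldsymbol y)\ge r^*$ for every function $f$, whether or not it has the form (1). The second inequality is part 1 of Theorem 1. Given $(x,\boldsymbol y)$, each $c$ is shown with probability $\pi_c(x)$, so the mean of (6) is $\psi_{\rm mana}(f,\boldsymbol y)$. Integrating over $x$ gives (8).

By Lemma 1, $\psi_{\rm mana}(f^*,\boldsymbol y)\le\ell(\boldsymbol y,\boldsymbol h^*(x))$. So $\boldsymbol f^*$ gives equality in (8). In particular, it minimizes $R_{\rm adv}$ over all score maps, and it lies in $\mathcal F$ under (A2).

**The bound (9).** Take $(\boldsymbol\alpha,\boldsymbol\mu)$ optimal in (4), with $\boldsymbol\mu=\boldsymbol\mu(x)$, and put $s_c=\max g_c-g_c\ge0$. By (5),

$$\psi_{\rm mana}(f,\boldsymbol y)=B(f)-f(\boldsymbol y)=\ell(\boldsymbol y,\boldsymbol\mu)+\sum_cs_c(y_c).\tag{12}$$

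Let $d_v(z)=\mathbb E\,\ell_v(y_v,z)-\min_{z'}\mathbb E\,\ell_v(y_v,z')\ge0$. By additivity, $\mathbb E\,\ell(\boldsymbol y,\boldsymbol z)-r^*=\sum_vd_v(z_v)$ for every $\boldsymbol z$. Averaging (12) gives

$$\mathbb E\,\psi_{\rm mana}(f,\boldsymbol y)-r^*=\sum_v\sum_{z\in\mathcal Y_v}\mu_v(z)\,d_v(z)+\sum_c\mathbb E\,s_c(y_c).\tag{13}$$

Every term on the right is non-negative, and $\mu_v(h_v^\mu(x))\ge1/k$. The right side is thus at least $\frac1k\sum_vd_v(h^\mu_v(x))$. Integrating over $x$ gives (9).

**Minimizers.** If $\boldsymbol f^*\in\mathcal F$, every minimizer $\boldsymbol f$ has $R^p_{\rm mana}(\boldsymbol f)=R^*_\ell$. By (9), $\boldsymbol h^\mu$ attains the Bayes risk. By (8), the non-negative function $x\mapsto B(f(x,\cdot))-A(f(x,\cdot))$ has mean zero, so it vanishes almost everywhere. ∎

### C Proof of Theorem 3

**Sufficiency.** Let $\boldsymbol f$ be a minimizer. By Theorem 2, (13) vanishes for almost all $x$. Fix such an $x$ at which (10) holds, and put $\boldsymbol z=\boldsymbol h^*(x)$.

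Since the Bayes prediction is unique, $d_v$ is positive except at $z_v$. So $\boldsymbol\mu$ is concentrated on $\boldsymbol z$. By (10), $s_c(z_c)=0$ for all $c$. For $\boldsymbol y\ne\boldsymbol z$, (12) and (A3) now give

$$f(\boldsymbol z)-f(\boldsymbol y)=\ell(\boldsymbol y,\boldsymbol z)-\ell(\boldsymbol z,\boldsymbol z)+\sum_cs_c(y_c)>0.$$

Hence (2) returns $\boldsymbol h^*(x)$.

**Necessity.** Suppose that the probability in (10) is zero for some $c$ on a set $\mathcal X_0$ of positive probability. Choose $\lambda>\max\ell-\min\ell$, and put

$$f(x,\boldsymbol y)=-\ell(\boldsymbol y,\boldsymbol h^*(x))-\lambda\,[\![x\in\mathcal X_0]\!]\,[\![y_c=h^*_c(x)]\!].$$

The last term vanishes almost surely. Lemma 1 therefore gives $R_{\rm mana}(\boldsymbol f)\le R^*_\ell$ for every decomposition of $\boldsymbol f$. By (8), $\boldsymbol f$ minimizes $R_{\rm adv}$, so it belongs to $\mathcal F$ by (A2). By (8) again, it minimizes $R^p_{\rm mana}$ over $\mathcal F$.

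For $x\in\mathcal X_0$, every labeling with $y_c\ne h^*_c(x)$ scores strictly higher than $\boldsymbol h^*(x)$. Thus (2) misses the unique Bayes prediction on $\mathcal X_0$, however ties are broken, and its risk exceeds $R^*_\ell$. ∎
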